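# How far the logarithmic capacity law holds for networks with extensively many hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations for tree networks with extensively many hidden units suggest that the number of random patterns stored per unit is proportional to $\ln|F|$, where $F$ is the class of symmetric Boolean functions of $L$ inputs available to a unit. For disjoint receptive fields this law fails in general. We prove that it is nearly restored when the units share their fields in pairs: for every $F$, some distribution of the inputs within a field gives a capacity of at least $c\ln|F|/\ln L$. The factor $\ln L$ cannot be removed. We construct classes which lose it for every such distribution, even with real output couplings and up to $2^{\lfloor L^{1/3}\rfloor}$ units per field. For perceptron hidden units and uniform binary inputs the factor is absent, and pairing raises the capacity per weight from $O(1)$ to order $L$.

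---

Since the work of Cover and Gardner [1], the number of random associations a network can store has been a standard measure of its power. Rosen-Zvi, Engel and Kanter [2] studied it for a tree network with extensively many hidden units, each choosing a Boolean function of $L$ inputs from a class $F$. For the class of all symmetric functions they found a capacity per unit proportional to $\ln|F|$, the order of the counting bound. They speculated that the same law holds for perceptron hidden units, which would then store of order $L$ patterns per weight. This raises the question of how closely an *arbitrary* class can approach the law.

Most related work concerns particular units. Baum [3] used pairs of nearby hyperplanes to isolate patterns, and Maass and Sakurai [4] showed that threshold networks can shatter superlinearly many specially chosen inputs. Function counts and memorization bounds for layered networks are given in [5], and tree machines with large receptive fields are treated in [6]. Votes over a general class were studied in [7] through its Vapnik–Chervonenkis (VC) dimension, which may be smaller than $\ln|F|$ by a factor of order $L$. In this letter we show that a tree network can indeed lose this factor. With paired units and the best input distribution, the worst loss is exactly of order $\ln L$.

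Our network has $n$ disjoint receptive fields $\mathbf S_i\in\{\pm1\}^L$, each feeding a block of $R$ hidden units. Its output is

$$\sigma=\operatorname{sgn}\sum_{i=1}^n t_i(\mathbf S_i),\qquad t_i=\sum_{r=1}^R J_{ir}B_{ir},\qquad B_{ir}\in F .$$

We call the $t_i$ *block functions*. The case $R=1$ is the tree of [2]. The class $F$ is nonempty, closed under $B\mapsto-B$, and consists of functions that are symmetric in the sense $B(-\mathbf S)=-B(\mathbf S)$. They are determined by their values on $X=\{\mathbf S:S_1=1\}$.

The inputs $\xi_i^\mu$, $\mu=1,\dots,P$, are independent. Each is a point of $X$ drawn from a distribution $\nu$ and multiplied by a fair sign. For uniform $\nu$ all input bits are independent. Random outputs can be absorbed in the signs, so the patterns are stored if $\sum_i t_i(\xi_i^\mu)>0$ for all $\mu$. The *capacity per hidden unit* $\kappa_R(F,\nu)$ is the supremum of those $\kappa$ for which $\lfloor\kappa nR\rfloor$ patterns can be stored with probability tending to one as $n\to\infty$, with $L,R,F,\nu$ fixed. In the notation of [2], $\kappa_1=L\alpha_c$.

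All lower bounds below use Ising couplings $J_{ir}=\pm1$, and all upper bounds allow real couplings. Every statement therefore holds for both. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Our two main results are as follows.

*For every $L$ and every class $F$,*

$$\sup_\nu\kappa_2(F,\nu)\ \ge\ \frac{c\,\ln|F|}{\ln\bigl(2+\min\{L,\ln|F|\}\bigr)}. \tag{1}$$

*For $L$ large and $\Lambda$ any power of two with $L\le\Lambda\le2^{L^{1/3}}$, there is a class $F$ with $\ln|F|\asymp\Lambda^3\ln L$ such that*

$$\kappa_R(F,\nu)\ \le\ \frac{C\,\ln|F|}{\ln L}\qquad\text{for all }\nu\text{ and all }R\le\Lambda. \tag{2}$$

For $\Lambda<2L$ we have $\ln\ln|F|\asymp\ln L$. Hence (1) is sharp both in terms of $L$ and in terms of $|F|$.

The analysis rests on the *Gaussian width*. For a function $t$ on $X$ put $\|t\|^2=\sum_x\nu(x)t(x)^2$ and $G(t)=\sum_x\sqrt{\nu(x)}\,g_x\,t(x)$, with independent standard normal $g_x$. For a set $\mathcal T$ of functions let $w(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}G(t)$. Let $W^2=\mathbb E\sup G(t)^2$, where the supremum runs over all block functions with real couplings and $\|t\|\le1$.

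*If $\mathcal T=-\mathcal T$ is a set of Ising block functions of norm at most $\rho$, then*

$$\frac{w(\mathcal T)^2}{400\,\rho^2}\ \le\ R\,\kappa_R(F,\nu)\ \le\ 64\,W^2. \tag{3}$$

We first prove the lower bound, by adapting the barrier method of Bansal and Spencer [8]. For the Ising perceptron, $L=R=1$, algorithmic lower bounds are known from [9]. Rescale so that $\rho=1$ and assume $w=w(\mathcal T)>0$. In this proof $O$ and $o$ refer to $P\to\infty$ and may depend on $\mathcal T$ and $\nu$.

For $\gamma\in\mathbb R^P$ let

$$\Gamma(\gamma)=\mathbb E\max_{t\in\mathcal T}\sum_\mu\gamma_\mu t(\xi^\mu).$$

Khintchine's inequality gives $|\gamma|_2=O(\Gamma(\gamma))$. Let $\gamma'$ retain the coordinates of $\gamma$ of modulus at most $P^{-1/8}|\gamma|_2$. Jensen's inequality and Lindeberg's central limit theorem give $\Gamma(\gamma)\ge\Gamma(\gamma')=w|\gamma'|_2+o(|\gamma|_2)$, uniformly in $\gamma$. Also $|\gamma-\gamma'|_1\le P^{1/8}|\gamma|_2$. Therefore

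$$\gamma\cdot u\le\bigl(|u|_2/w+o(1)\bigr)\Gamma(\gamma)\qquad\text{if }|u|_2=O(1),\quad|u|_\infty=O(P^{-1/4}). \tag{4}$$

Give every pattern a gap $h_\mu$, initially $h_0=100\sqrt P/w$, and put $\beta=w/(4\sqrt P)$. Treat the blocks in turn. At block $i$ set $\gamma_\mu=h_\mu^{-5}$, choose $t_i\in\mathcal T$ maximizing $\sum_\mu\gamma_\mu t_i(\xi_i^\mu)$, and add $t_i(\xi_i^\mu)-\beta$ to $h_\mu$. Abort if $\Phi=\sum_\mu h_\mu^{-4}$ exceeds twice its initial value $\Phi_0$.

Until then the gaps are positive, because the steps are bounded and $1/|h_\mu|=O(P^{-1/4})$. Moreover $\sum h_\mu^{-2}\le(P\Phi)^{1/2}\le(w/80)^2$. Taylor's formula gives

$$\Delta\Phi\le-4\sum_\mu\gamma_\mu\bigl(t_i(\xi_i^\mu)-\beta\bigr)+11\sum_\mu h_\mu^{-6}\bigl(t_i(\xi_i^\mu)-\beta\bigr)^2 .$$

Since $\mathcal T$ is finite, the last sum has conditional mean at most $(1+o(1))\sum h_\mu^{-6}+O\bigl((\sum h_\mu^{-12})^{1/2}\bigr)$, and the second term is $o(|\gamma|_2)$. Apply (4) with $u_\mu=\beta$ and with $u_\mu=1/h_\mu$. Conditionally on the past,

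$$\mathbb E\,\Delta\Phi\le\bigl(-4+1+\tfrac{11}{80}+o(1)\bigr)\Gamma(\gamma)\le-2\Gamma(\gamma).$$

The same expansion gives $\mathbb E(\Delta\Phi)^2=O(|\gamma|_2^2)=O(\Phi_0P^{-1/4})\,\Gamma(\gamma)$.

As $\Phi\ge0$, the expected sum of $\Gamma(\gamma)$ over all steps is at most $\Phi_0/2$. The martingale part of $\Phi$ thus has variance $O(\Phi_0^2P^{-1/4})$, and by Kolmogorov's inequality we abort with probability $O(P^{-1/4})$. Otherwise $\sum_it_i(\xi_i^\mu)>n\beta-h_0$ for all $\mu$. The right side is nonnegative for $P\le nw^2/400$, as required.

For the upper bound in (3), choose $K\ge1$, depending on $\nu$, with $|t(\xi)|\le K\|t\|$ almost surely for all $t$. Consider output fields $H=\sum_it_i(\xi_i)$ with $\mathbb E|H|\le1$. A partial sum $H_I$ over a set $I$ of blocks also has $\mathbb E|H_I|\le1$. Let $\sigma_I^2$ be its variance. Hölder's inequality $\sigma_I^6\le(\mathbb E|H_I|)^2\,\mathbb EH_I^4$ gives

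$$\sigma_I^4\le3\sigma_I^2+K^2\max_{i\in I}\|t_i\|^2 .$$

Hence the total variance is at most $3+K^2$. The blocks with $\|t_i\|\le1/K$ have $\sum\|t_i\|^2\le4$, and the others have $\sum\|t_i\|\le K(3+K^2)$.

A storing field can be scaled to $\mathbb E|H|=1$. Its negative part then has mean $1/2$ and sample mean $0$. Markov's inequality, symmetrization and contraction [10] give

$$\tfrac12\Pr(\text{storage})\le\frac2{\sqrt P}\,\mathbb E\Bigl[2\Bigl(\sum_i\zeta_i^2\Bigr)^{1/2}+K(3+K^2)\max_i\zeta_i\Bigr].$$

Here $\zeta_i$ is the supremum of $P^{-1/2}\sum_\mu t(\xi_i^\mu)$ over block functions of norm at most one. The $\zeta_i$ have bounded fourth moments, and $\mathbb E\zeta_i^2\to W^2$ by the central limit theorem. The probability of storage is therefore at most $(8W+o(1))\sqrt{n/P}$. This completes the proof of (3).

We shall use (3) together with a standard consequence of Gaussian concentration [10]. If $\mathcal U$ is a union of at most $e^y$ subspaces of dimension at most $y$, where $y\ge1$, then

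$$\mathbb E\sup_{t\in\mathcal U,\ \|t\|\le1}G(t)^2\le Cy. \tag{5}$$

In particular $\kappa_R\le C\ln|F|$ for all $R$ and $\nu$.

The simplest case is the tree, $R=1$. Here $W^2\le w(F)^2+1$ by the Gaussian Poincaré inequality, and $w(F)^2\ge2/\pi$. If $d$ is the VC dimension of $F$, Dudley's bound [10] gives $w(F)^2\le Cd$, while the uniform distribution on a shattered set of size $d$ gives $w(F)^2=2d/\pi$. Thus

$$\kappa_1(F,\nu)\asymp w(F)^2,\qquad\sup_\nu\kappa_1(F,\nu)\asymp d. \tag{6}$$

For the class of all symmetric functions $d=\log_2|F|$, in agreement with [2]. For perceptrons $d\le L$, so the capacity per weight of the tree is bounded and the speculation of [2] fails for that architecture.

A pair of units can do better because it can form a *difference* $B-B'$, which may have a very small norm. Consider an array of points of $X$ with $s$ rows and $b$ columns, repetitions allowed, and let $\nu$ be its empirical distribution. A *transversal* selects one entry from each row. Call it *good* if some difference is nonzero on its $s$ entries and on at most $s/10$ other entries.

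*If a fraction of at least $q^s/2$ of the transversals is good, then*

$$\kappa_2(F,\nu)\ge c_1\,s\,\ln\bigl(q\sqrt b/4\bigr), \tag{7}$$

*with an absolute constant $c_1>0$.*

Indeed, a Hamming ball of radius $s/2$ contains at most $2^sb^{s/2}$ transversals. Greedy selection gives at least $(q\sqrt b/4)^s$ good transversals at mutual distances above $s/2$. Their differences have squared norms at most $4.4/b$ and squared mutual distances at least $1.6/b$. Sudakov's inequality [10] states that $M$ functions at mutual distances at least $\varepsilon$ have width at least $c\varepsilon\sqrt{\ln M}$. Together with (3) it gives (7).

For perceptrons we combine (7) with a theorem of Odlyzko [11]. For $s\le L/2$, with probability tending to one as $L\to\infty$, the span of $s$ random vertices of the cube contains no vertices other than these and their negatives. With probability tending to one they are also linearly independent, since a $j$-dimensional subspace contains at most $2^j$ vertices.

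For such an $s$-tuple choose $\mathbf u$ orthogonal to its span and to no vertex outside the span. Choose $\mathbf u'$ with scalar product one with each of its members. For small $\varepsilon$, the perceptrons with weights $\mathbf u\pm\varepsilon\mathbf u'$ differ on $X$ exactly at these $s$ points.

Now let $s$ be a power of two in $(L/4,L/2]$ and arrange $X$ at random in $s$ rows of length $b=2^{L-1}/s$. For large $L$, some arrangement has at least half of its transversals good, so (7) applies with $q=1$. Since $\ln|F|\le L^2$ [1], *for perceptron hidden units, uniform inputs and large $L$,*

$$\kappa_2\asymp L^2,\qquad\text{whereas}\qquad\kappa_1\le CL. \tag{8}$$

We turn to the proof of (1), where no geometry is available. The idea is that the small differences are either spread widely enough for (7) to apply, or confined to a few small sets, which forces $F$ to be small. We use a net argument [12] and a simple form of the container method [13].

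Let $\kappa^*=\sup_\nu\kappa_2(F,\nu)$. Taking $\mathcal T=2F$ in (3) gives $\kappa^*\ge cd\ge c$. We may therefore fix an integer $k$ with $\max\{d,\kappa^*/c_1\}\le k\le C\kappa^*$. Let $\pi(y)$ be the largest number of restrictions of $F$ to a set of at most $y$ points. We claim that, for $\lambda$ above an absolute constant,

$$\pi(ke^\lambda)\le e^{12k}\,\pi(ke^{0.95\lambda}). \tag{9}$$

Fix $Y\subset X$ with $|Y|\le ke^\lambda$ and put

$$\delta=e^{-\lambda/2},\qquad q=e^{-\lambda/10},\qquad s=\lceil10k/\lambda\rceil,\qquad b=\lfloor1/(20\delta)\rfloor .$$

Call $\Delta\subset Y$ *thin* if $|\Delta|\le\delta|Y|$ and $\Delta$ is the set of points of $Y$ at which two members of $F$ disagree. By Sauer's lemma, $F$ has at most $e^{k(\lambda+1)}$ restrictions to $Y$. Random sampling and a union bound over pairs therefore give a set $Y_0\subset Y$ of size at most $3k\lambda e^{\lambda/2}$ such that functions agreeing on $Y_0$ disagree in $Y$ on a thin set.

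For a multiset $A$ of $j\le s$ points of $Y$, let $\varphi(A)$ be the probability that $A$ and $s-j$ independent uniform points of $Y$ lie in a common thin set. We show that $\varphi(\emptyset)<q^s$.

Suppose otherwise, and fill an $s\times b$ array with independent uniform points of $Y$. For each transversal lying in a thin set, choose one such set as a function of the entries of that transversal alone. It contains on average at most $sb\delta\le s/20$ other entries, so the transversal is good with conditional probability at least $1/2$. Some array therefore satisfies the hypothesis of (7). For large $\lambda$ we have $q\sqrt b/4>e^{\lambda/10}$, and (7) gives $\kappa^*>c_1k$, a contradiction.

For $|A|<s$ define the container

$$\mathcal C(A)=\{x\in Y:\varphi(A+x)>\varphi(A)/q\}.$$

Since $\varphi(A)$ is the average of $\varphi(A+x)$ over $x$, we have $|\mathcal C(A)|\le q|Y|$. Given a thin set $\Delta$, start from $A=\emptyset$ and add a point of $\Delta\setminus\mathcal C(A)$ as long as there is one. Reaching $|A|=s$ would give $1=\varphi(A)\le q^{-s}\varphi(\emptyset)<1$. Hence $\Delta\subset\mathcal C(A)$ for some $A$ with $|A|\le s-1\le10k/\lambda$. The number of such multisets is at most

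$$e^{10k}\sum_Ae^{-\lambda|A|}\le e^{10k}(1-e^{-\lambda})^{-|Y|}\le e^{12k}.$$

Choose a representative in $F$ for each restriction to $Y_0$. Assign to every $B\in F$ a container which covers its disagreement with its representative in $Y$. The functions assigned to a container $\mathcal C$ are determined on $Y$ by their values on $Y_0\cup\mathcal C$. This set has at most $ke^{0.95\lambda}$ points, which proves (9).

The members of $F$ can be distinguished on $\min\{|X|,|F|\}$ points. Starting from $\lambda=\min\{L,\ln|F|\}$, at most $C\ln(2+\lambda)$ applications of (9) lead to sets of at most $Ck$ points, for which $\pi\le2^{Ck}$. Thus $\ln|F|\le Ck\ln(2+\lambda)$, and (1) is proved.

It remains to construct the class in (2). It carries $k$ bits on each of about $\ln L$ scales, arranged so that a block can use only $O(k)$ bits per unit. From now on $L$ is large and

$$k=\Lambda^3,\qquad\lambda_j=4^j\sqrt L,\qquad p_j=2^{-\lambda_j}\qquad(j\ge0).$$

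Let $\ell$ be the largest integer with $\lambda_\ell\le L/2$. Then $\ell\asymp\ln L$ and $4^\ell\le\sqrt L/2$. Every fixed power of $\Lambda$ is $2^{o(\sqrt L)}$.

At each level $j=1,\dots,\ell$ take $2^k$ symbols, called *words*. To each word $v$ of level $j$ attach an independent random set $Z_v\subset X$, containing each point independently with probability $p_j$. A *string* $U$ consists of one word from each level. Put

$$B_U(x)=(-1)^{\#\{v\in U:\ x\in Z_v\}},\qquad F=\{\pm B_U\}.$$

Two distinct strings give the same function with probability at most $(1-p_\ell)^{|X|}\le\exp(-2^{L/2-1})$. So $2^{k\ell}\le|F|\le2^{k\ell+1}$ with probability tending to one. We show that the following holds with probability greater than $1/2$.

(∗) *For every $R\le\Lambda$ and every $\nu$ there are at most $2^{19Rk}$ subspaces of dimension at most $8Rk$ such that every block function with $\|t\|\le1$ is $t'+t''$, with $t'$ in one of these subspaces and $\|t''\|\le1/\Lambda$.*

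This suffices for (2). We have $\|t'\|\le2$, and the remainders $t''$ lie in at most $2^{Rk(\ell+19)}$ subspaces of dimension at most $9Rk$. By (5), $W^2\le CRk(1+\ell/\Lambda^2)$. Then (3) gives $\kappa_R\le Ck$.

The first difficulty in proving (∗) is that $\nu$ may depend on the random sets. We remove this dependence by presampling, a device from cryptography [14].

Let $\mathcal Z=\{1,2^{-1},\dots,2^{-2L}\}$. The *profile* of a coupling vector $\mathbf J\in\mathbb R^R$ lists the truth values of

$$\sqrt{\nu(x)}\;\mathbf J\cdot\mathbf e\ge z,\qquad x\in X,\quad\mathbf e\in\{0,\pm1\}^R,\quad z\in\mathcal Z .$$

These are at most $2^{3\Lambda}$ affine inequalities, and $M$ hyperplanes cut $\mathbb R^R$ into at most $(2M+1)^R$ faces. A fixed $\nu$ therefore admits at most $2^{4\Lambda^2}$ profiles. Call $R$ together with this set of profiles the *type* of $(R,\nu)$. There are at most $2^{Q-1}$ types, where $Q=2^{5\Lambda^2}$.

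Suppose that (∗) fails with probability at least $1/2$. Then there is a type for which the event $\mathcal E$, that (∗) fails for some $(R,\nu)$ of that type, has probability at least $2^{-Q}$. Choose a set $\mathcal S$ of words, and values of their sets $Z_v$, maximizing

$$2^{-|\mathcal S|}\Pr(\mathcal E\mid\text{these values}).$$

Comparison with the empty set shows that $|\mathcal S|\le Q$. Call these words *frozen* and the others *free*. By maximality and Bayes' rule, further conditioning on $\mathcal E$ increases the probability of an event involving $r$ free words by a factor of at most $2^r$.

From now on the frozen sets are constants, and probabilities refer to the original independent law of the free sets. We shall specify tests, each involving at most $R\ell$ free words, whose failure probabilities sum to less than $2^{-R\ell}$. Some outcome in $\mathcal E$ then passes all of them. We obtain a contradiction by showing that passing them implies (∗) for the whole type.

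A *configuration* consists of strings $U_1,\dots,U_R$ and a profile of the given type. There are at most $2^{2Rk\ell}$ configurations. Fix one, and replace its frozen words by a common blank symbol. Two units belong to the same *$a$-class* if their strings then agree on levels $1,\dots,a$. All units form a single $0$-class.

Let $v$ be a free word of level $j(v)$ occurring in the configuration. Its *anchor* $a(v)\le j(v)$ is the least $a$ for which the units using $v$ form a union of $a$-classes. Its *lag* is $j(v)-a(v)$.

*At most $2R$ words have any given lag.* To see this, note that the users of $v$ contain a class which first appears at level $a(v)$. This class and the lag determine $v$. Any two classes are nested or disjoint, so there are fewer than $2R$ different ones.

Call the words of lag zero *core* words and the other free words of the configuration *minor*. Let $\tilde t$ be obtained from $t=\sum_rJ_rB_{U_r}$ by deleting the minor words from all strings. We shall show that $\tilde t$ approximates $t$ outside a set with a short description.

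Let $\omega(x)$ be the set of free words $v$ of the configuration with $x\in Z_v$. Let $\epsilon_r(x)$ be the sign contributed by the frozen words of $U_r$. For sets $T,\omega$ of free words put

$$c_x(T)=\sqrt{\nu(x)}\sum_{r:\,T\subset U_r}J_r\epsilon_r(x),$$

$$t_x(\omega)=\sqrt{\nu(x)}\sum_rJ_r\epsilon_r(x)(-1)^{|\omega\cap U_r|}=\sum_{T\subset\omega}(-2)^{|T|}c_x(T). \tag{10}$$

Thus $\sqrt{\nu(x)}\,t(x)=t_x(\omega(x))$. Only subsets $T$ of one of the strings contribute. We call them *terms*, and there are at most $R2^\ell$. A term is *minor* if it contains a minor word. The minor terms in (10) make up $\sqrt\nu\,(t-\tilde t)$.

For a minor term $T$, let $v(T)$ be its minor word with the largest anchor $a$, breaking ties by level. Let $T^+$ consist of the core words of $T$ at levels above $a$. The key fact is that a large minor coefficient forces a large value of $t$ on a much more likely event.

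*If $c_x(T)\ne0$, there is a term $\omega'$, consisting of words of level at most $a$ and words of $T^+$, such that*

$$|t_x(\omega')|\ge|c_x(T)|/k. \tag{11}$$

Every word of $T\setminus T^+$ has anchor at most $a$, so the units containing $T\setminus T^+$ form a union of $a$-classes. Split $c_x(T)$ accordingly into at most $R$ parts. An $a$-class is specified by its set $V$ of free words of level at most $a$. By inclusion–exclusion its part equals

$$\sum_{T'\supset V}(-1)^{|T'\setminus V|}\,c_x(T'\cup T^+),$$

where $T'$ runs over sets of free words of level at most $a$. Hence some term $T'\cup T^+$ has a coefficient of modulus at least $|c_x(T)|/(R^22^\ell)\ge|c_x(T)|/k$. Möbius inversion of (10) expresses this coefficient as an average of the numbers $\pm t_x(\omega')$ with $\omega'\subset T'\cup T^+$. This proves (11).

For $z\in\mathcal Z$ and a minor term $T$, let $Y(T,z)=\{x:|c_x(T)|\ge z\}$ and define

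$$\begin{aligned}M(z)&=\#\{x:|t_x(\omega(x))|\ge z\},\\ M(T,z)&=\#\{x\in Y(T,z):T\subset\omega(x)\},\\ M^+(T,z)&=\#\{x\in Y(T,z):T^+\subset\omega(x)\}.\end{aligned}$$

These counts depend on $\nu$ and $\mathbf J$ only through the profile, and each is a sum of independent indicators. Our first tests require

$$\tfrac12\mathbb EM-\Lambda^5\le M\le2\,\mathbb EM+\Lambda^5$$

for all these counts in all configurations. By Chernoff's bound each test fails with probability at most $2e^{-\Lambda^5}$. Since $Rk\ell=o(\Lambda^5)$, the total is below $2^{-R\ell-1}$.

Assume that these tests are passed and that $\|t\|\le1$. Let $z\in\mathcal Z$ with $z\ge2^{-L}$, so that $z/k\in\mathcal Z$. Then $M(z/k)\le k^2z^{-2}$, and hence $\mathbb EM(z/k)\le4\Lambda^6z^{-2}$.

On the other hand $\lambda_1+\dots+\lambda_a\le\frac43\lambda_a$ and $R\ell p_1\le\frac12$. The term $\omega'$ in (11) therefore satisfies

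$$\Pr\bigl(\omega(x)=\omega'\bigr)\ge\tfrac12\,2^{-4\lambda_a/3}\,\Pr\bigl(T^+\subset\omega(x)\bigr).$$

Summing over $x\in Y(T,z)$ gives $\mathbb EM^+(T,z)\le8\Lambda^6z^{-2}2^{4\lambda_a/3}$. The word $v(T)$ is not in $T^+$ and has level above $a$, so $\mathbb EM(T,z)\le2^{-4\lambda_a}\,\mathbb EM^+(T,z)$. With $z_0=\Lambda^{-5}$, the tests now yield

$$z^2M(T,z)\le2^{-\sqrt L}+\Lambda^5z^2,\qquad M^+(T,z_0)\le17\Lambda^{16}\,2^{4\lambda_a/3}. \tag{12}$$

For each minor word $v$ define

$$Y_v=\bigcup_{T:\,v(T)=v}\{x\in Y(T,z_0):T^+\subset\omega(x)\},\qquad X_0=\bigcup_v(Y_v\cap Z_v).$$

The second inequality of (12) gives

$$|Y_v|\le2^{2\lambda_{a(v)}}. \tag{13}$$

For $x\notin X_0$, every minor term $T\subset\omega(x)$ has $|c_x(T)|<z_0$. Group these coefficients dyadically and use the first inequality of (12). For each minor $T$,

$$\sum_{x\notin X_0:\ T\subset\omega(x)}c_x(T)^2\le|X|\,2^{-2L}+\sum_{z\in\mathcal Z,\ 2^{-L}\le z<z_0}4z^2M(T,z)\le2\Lambda^{-5}.$$

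Let $t''$ equal $t-\tilde t$ outside $X_0$ and vanish on $X_0$. The triangle inequality gives

$$\|t''\|\le R\,4^\ell(2\Lambda^{-5})^{1/2}\le1/\Lambda .$$

The function $t'=t-t''$ lies in the span of the $R$ functions with their minor words deleted and the indicators of the points of $X_0$.

Finally we count these spans. The *skeleton* of a configuration records its profile, its frozen and core words with their positions, and which of the remaining entries of its strings are equal. There are at most $(Q+R)^{R\ell}\le2^{Rk}$ ways to choose the frozen entries and the equality pattern of the free ones. These choices determine all anchors and lags. There are at most $2^{2Rk}$ choices of core words and at most $2^k$ profiles. Hence there are at most $2^{4Rk}$ skeletons.

The skeleton and the sets attached to its core words determine both the $R$ truncated functions and all the $Y_v$. Neither depends on the identities of the minor words.

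Our second tests are indexed by a skeleton, a lag $D\ge1$, and a choice of the at most $2R$ words of that lag. There are at most $\ell\,2^{6Rk}$ of them. Each requires that, if (13) holds for these words, then

$$\sum_{v\text{ of lag }D}\lambda_{j(v)}\,|Y_v\cap Z_v|\le20Rk. \tag{14}$$

Condition on the sets of the core words. The $Y_v$ are then fixed and the $Z_v$ in (14) are independent. Since $2\lambda_{a(v)}\le\lambda_{j(v)}/2$, inequality (13) implies

$$\mathbb E\,2^{\lambda_{j(v)}|Y_v\cap Z_v|/2}\le\bigl(1+2^{-\lambda_{j(v)}/2}\bigr)^{|Y_v|}\le e .$$

Each test thus fails with probability at most $e^{2R}2^{-10Rk}$, and the total is again below $2^{-R\ell-1}$.

A word of lag $D$ has $\lambda_{a(v)}=4^{-D}\lambda_{j(v)}$. Summing (14) over $D$ therefore gives a geometric series, with no factor $\ell$:

$$\sum_{v\text{ minor}}\lambda_{a(v)}\,|Y_v\cap Z_v|\le7Rk. \tag{15}$$

In particular $|X_0|\le7Rk$. For a given skeleton, (13) shows that the number of choices of subsets $Y_v\cap Z_v$ compatible with (15) is at most

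$$2^{14Rk}\prod_v\bigl(1+2^{-2\lambda_{a(v)}}\bigr)^{|Y_v|}\le2^{14Rk}e^{R\ell}\le2^{15Rk}.$$

We have obtained at most $2^{19Rk}$ spans, each of dimension at most $8Rk$. Thus (∗) holds for the whole type on an outcome in $\mathcal E$. This is the required contradiction, and (2) is proved.

To summarize, the capacity per hidden unit of a tree is set by the Gaussian width of the class of hidden functions, and it can fall short of $\ln|F|$ by a factor of order $L$. If the units share their receptive fields in pairs and the input distribution is adapted to the class, the shortfall is at most of order $\ln L$. Some classes lose this factor even with real couplings and much larger blocks. Paired perceptrons lose only a constant on uniform inputs, and so attain the order $L$ patterns per weight anticipated in [2]. We have not optimized the constants. The bound (2) does not cover blocks of more than $2^{L^{1/3}}$ units or inputs correlated across different fields.

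---

[1] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965); E. Gardner, J. Phys. A **21**, 257 (1988).

[2] M. Rosen-Zvi, A. Engel and I. Kanter, Phys. Rev. Lett. **87**, 078101 (2001), arXiv:cond-mat/0104011; see also Phys. Rev. E **66**, 036138 (2002).

[3] E. B. Baum, J. Complexity **4**, 193 (1988).

[4] W. Maass, Neural Comput. **6**, 877 (1994); A. Sakurai, in *Proceedings of the World Congress on Neural Networks* (1993).

[5] P. Baldi and R. Vershynin, arXiv:1901.00434; R. Vershynin, arXiv:2001.06938.

[6] J. A. Zavatone-Veth and C. Pehlevan, arXiv:2007.11136; M. Stojnic, arXiv:2312.08244.

[7] N. Alon, A. Gonen, E. Hazan and S. Moran, arXiv:2001.11704.

[8] N. Bansal and J. H. Spencer, arXiv:1903.06898.

[9] J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. **56**, 223 (1998); S. Jo and T. Lee, arXiv:2609.02124.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991); R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

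[11] A. M. Odlyzko, J. Combin. Theory A **47**, 124 (1988).

[12] D. Haussler and E. Welzl, Discrete Comput. Geom. **2**, 127 (1987).

[13] J. Balogh, R. Morris and W. Samotij, J. Amer. Math. Soc. **28**, 669 (2015); D. Saxton and A. Thomason, Invent. Math. **201**, 925 (2015).

[14] D. Unruh, in *CRYPTO 2007*; S. Coretti, Y. Dodis, S. Guo and J. Steinberger, in *EUROCRYPT 2018*.
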